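# THE EXACT SCOPE OF LYUSTERNIK'S THEOREM AND THE MULTIPLIER RULE FOR SMOOTH BANACH-VALUED CONSTRAINTS ON FRÉCHET SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study optimization problems on a Fréchet space $X$ with an equality constraint that takes values in a Banach space $Y$. A constraint is called smooth if it factors locally through a $C^1$ mapping of a Banach space, as every $C^2$ mapping does.

Lyusternik's theorem and the Dubovitskiy–Milyutin multiplier rule (with internal directions understood sequentially) hold for all smooth constraints with a given surjective derivative if and only if that derivative remains surjective under small linear perturbations. If $Y$ is a Hilbert space, this condition is already necessary for Lagrange's rule with a linear objective and a quadratic constraint.

Among countably Hilbert spaces $X$, surjectivity alone suffices for all Banach ranges exactly when $X$ is quasinormable. We also determine the ranges for which it suffices, for smooth constraints, on every Fréchet space. Finally, we show that smoothness cannot be replaced in the criterion by strong Fréchet differentiability.

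## INTRODUCTION

The formalism of Dubovitskiy and Milyutin [2] handles inequality constraints in any linear topological space, and finitely many equality constraints may be added at the same level of generality [3]. Rigby [1] admits infinitely many equality constraints and asks only that they be strongly Fréchet differentiable at the optimum. For this, however, the space of variables is assumed to be a Banach space.

We ask what this assumption is needed for. It cannot simply be dropped: on $C^\infty(\mathbb R)\cap L^2(\mathbb R)$ there is a quadratic constraint with values in $\ell_2$, and with surjective derivative at the optimum, for which no Lagrange multiplier exists.

Our main result, Theorem 1, replaces the assumption by a linear condition on the derivative that is both necessary and sufficient, for smooth constraints from a Fréchet space to a Banach space. The condition involves no right inverse and no estimates relating different seminorms. It can hold even when the derivative is not surjective on any Banach space continuously embedded in $X$. The remaining theorems identify spaces in which the condition is automatic, and examine the weaker differentiability assumption of [1].

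## 1. FORMULATION OF THE PROBLEM

All spaces are real. Throughout, $X$ is a Fréchet space (complete, metrizable and locally convex) and $Y\ne\{0\}$ is a Banach space.

Let $Y_1,Y_2$ be linear topological spaces. Let $C\subset Y_1$ and $S\subset Y_2$ be convex cones that contain $0$ and have non-empty interiors, with $C\ne Y_1$. We are given $F:X\to Y_1$, $G:X\to Y_2$, $H:X\to Y$, a set $Q\subset X$ and $e\in Y$. Put
$$\Omega=\{z\in Q;\ G(z)\in S,\ H(z)=e\}.$$
As in [1], a point $x\in\Omega$ is *optimal* if no $z\in\Omega$ satisfies $F(z)-F(x)\in C\setminus\{0\}$.

Let $N'(x,Q)$ be the set of those $h$ for which there is a neighbourhood $U$ of $0$ such that $x+t(h+U)\subset Q$ for a sequence of values $t\downarrow0$. It contains the cone $N(x,Q)$ of internal directions used in [1], where all small $t>0$ are required. We call the data $F,G,Q,K$ *admissible at $x$* if the following hold.

(i) $K$ is a non-empty open convex cone contained in $N'(x,Q)$.

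(ii) The limit
$$DF(x,h)=\lim_{t\downarrow0,\ k\to h}\frac{F(x+tk)-F(x)}{t}$$
exists for all $h$. It is continuous in $h$ and is $C$-convex, that is,
$$DF(x,sh+(1-s)k)-sDF(x,h)-(1-s)DF(x,k)\in C\qquad(0<s<1).$$

(iii) The same is true of $G$, with $S$ in place of $C$.

Suppose that $H$ has a continuous linear derivative $A$ at $x$, and take $e=H(x)$. We say that $H$ *obeys the multiplier rule at $x$* if, for all admissible data for which $x$ is optimal, there are $\lambda\in C^+$, $\mu\in S^+$ and $\nu\in Y^*$, not all zero, such that
$$\mu(G(x))=0,\qquad \lambda(DF(x,h))+\mu(DG(x,h))+\nu(Ah)\le0\quad\text{for all }h\in K. \tag{1}$$
Here $C^+$ is the cone of continuous linear functionals that are non-negative on $C$. If the range of $A$ is a proper closed subspace, the rule holds trivially with $\lambda=0$, $\mu=0$. We therefore concentrate on surjective $A$.

We say that $H$ *violates Lagrange's rule at $x$* if some $\tau\in X^*$ that does not vanish on $\ker A$ has a local maximum at $x$ on the set $\{H=H(x)\}$. If $A$ is onto, such an $H$ does not obey the multiplier rule. To see this, take $F=\tau$, $G\equiv1$, $C=S=[0,\infty)$, $K=X$, and for $Q$ a small neighbourhood of $x$.

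## 2. BASIC THEORY

**2.1** Seminorms on $X$ are always assumed continuous, and an *operator* is a continuous linear mapping. For a seminorm $q$, put $U_q=\{q\le1\}$ and let $X_q$ be the Banach space obtained by completing $X/\ker q$.

For an operator or functional $T$ write $\|T\|_q=\sup_{h\in U_q}\|Th\|$. When this is finite, $T$ extends to $X_q$, and we denote the extension by the same letter. For $T:X\to Y$ with $\|T\|_q<\infty$ put
$$\gamma_q(T)=\inf\{\|g\circ T\|_q;\ g\in Y^*,\ \|g\|=1\}.$$
Both $\|T\|_q$ and $\gamma_q(T)$ decrease as $q$ increases, and $\gamma_q(T+P)\ge\gamma_q(T)-\|P\|_q$.

**Proposition 1**

An operator $T:X\to Y$ is onto if and only if $\gamma_q(T)>0$ for every $q$ with $\|T\|_q<\infty$. In that case, for each such $q$, every $y\in Y$ has a preimage $h$ with $q(h)\le2\|y\|/\gamma_q(T)$.

*Proof.* By the Hahn–Banach theorem, $\gamma_q(T)$ is the radius of the largest ball about $0$ contained in the closure of $T(U_q)$. If all these radii are positive, $T$ is almost open. It is then open, because $X$ is complete and metrizable.

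Conversely, a surjective $T$ is open. The convex set $T(U_q)$ then has interior points, so it contains the interior of its closure. This gives the remaining assertions. ∎

Let $A:X\to Y$ be a surjective operator. We introduce three properties.

- $A$ is *stably surjective* if for every seminorm $q$ there is $\varepsilon>0$ such that $A+P$ is onto whenever $\|P\|_q<\varepsilon$.
- $A$ is *uniformly surjective* if for every seminorm $q$ there is $a>0$ such that, for every seminorm $p$, there is $b>0$ for which each $y\in Y$ has a preimage $h$ with
$$q(h)\le a\|y\|,\qquad p(h)\le b\|y\|. \tag{2}$$
The point is that $a$ does not depend on $p$.
- $A$ *lifts the ball* if $A(B)$ contains the unit ball $B_Y$ for some bounded $B\subset X$.

In the first two definitions, the condition for $q$ implies the condition for every smaller seminorm.

The space $X$ is *quasinormable* if for every $q$ there is $q'$ such that, for every $\varepsilon>0$, we have $U_{q'}\subset B+\varepsilon U_q$ for some bounded $B$. For Fréchet spaces this is equivalent [6, §26] to
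$$\forall q\ \exists q'\ \forall p\ \forall\varepsilon>0\ \exists\rho>0:\quad U_{q'}\subset\rho U_p+\varepsilon U_q. \tag{3}$$
Countable products of Banach spaces and all Fréchet–Schwartz spaces are quasinormable. We call $X$ *countably Hilbert* if its topology is given by seminorms that come from semi-inner products.

**Proposition 2**

(a) If $X$ is quasinormable, every surjective operator $A:X\to Y$ lifts the ball.

(b) An operator that lifts the ball is uniformly surjective, and a uniformly surjective operator is stably surjective.

*Proof.* (a) Choose $q$ with $\|A\|_q\le1$, the corresponding $q'$, and $\delta>0$ with $\delta B_Y\subset A(U_{q'})$. Taking $\varepsilon=\delta/2$, we obtain a closed, absolutely convex, bounded set $B$ with
$$B_Y\subset A(B)+\tfrac12B_Y. \tag{4}$$
Iterating (4) and summing a geometric series gives $B_Y\subset A(2B)$.

(b) The first assertion is clear. For the second, suppose that $\|A\|_q<\infty$, $\|P\|_q\le1/(2a)$ and $p\ge q$. Given $g\in Y^*$ of norm one, choose $y\in B_Y$ with $g(y)>3/4$, and choose $h$ as in (2). Then $g((A+P)h)>1/4$ and $p(h)\le b$. Hence $\gamma_p(A+P)\ge1/(4b)$, and Proposition 1 applies. ∎

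**Proposition 3**

If $X$ is countably Hilbert and $A:X\to Y$ is onto, then $Y$ is isomorphic to a Hilbert space. If moreover $A$ is stably surjective, it is uniformly surjective.

*Proof.* The space $Y$ is a quotient of a Hilbert space $X_q$, so we may give it a Hilbert norm.

Suppose that uniform surjectivity fails for $q$. We may take $q$ to be a Hilbert seminorm with $\|A\|_q<\infty$. Fix $a\ge4/\gamma_q(A)$. There is $p\ge q$ such that no $b$ satisfies (2) for all $y$.

For $b=1,2,\dots$ put $r=\max(2q/a,\,2p/b)$. Proposition 1 shows that $\gamma_r(A)<1$. By the Hahn–Banach theorem there are therefore unit vectors $u_b\in Y$ and functionals $f_b$ with
$$\|f_b\|_q\le2/a,\qquad \|\langle A\,\cdot\,,u_b\rangle-f_b\|_p\le2/b.$$
Along a subsequence, $u_b\to u$ weakly in $Y$ and $f_b\to f$ weakly in $X_q^*$. Then $\langle A\,\cdot\,,u\rangle=f$, so $\gamma_q(A)\|u\|\le2/a$ and $\|u\|\le1/2$.

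Subtract these limits and divide by $\|u_b-u\|$. This gives weakly null sequences with
$$\|u_n\|=1,\qquad\|f_n\|_q\le8/a,\qquad\|\langle A\,\cdot\,,u_n\rangle-f_n\|_p\to0. \tag{5}$$
Now pass to a sparse subsequence, remove from each term its projection on the span of its predecessors, and renormalize the $u_n$. These changes tend to zero in norm. We may thus suppose in (5) that the $u_n$ are orthonormal and the $f_n$ are orthogonal in $X_q^*$.

By Bessel's inequality, $Ph=\sum f_n(h)u_n$ satisfies $\|P\|_q\le8/a$. By (5), $\gamma_p(A-P)=0$, so $A-P$ is not onto. As $a$ is arbitrarily large, $A$ is not stably surjective. ∎

**2.2** The mapping $H$ is *strongly F-differentiable* at $x$, with derivative the operator $A=DH(x)$, if there is a seminorm $q$ such that, for every $\varepsilon>0$,
$$\|H(z)-H(z')-A(z-z')\|\le\varepsilon\,q(z-z')$$
for all $z,z'$ in some neighbourhood of $x$. For a Banach space $X$ this is the notion used in [1].

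We call $H$ *smooth at $x$* if there is a seminorm $q$ such that $H(x+h)=\tilde H(jh)$ for $q(h)<1$. Here $j:X\to X_q$ is the canonical map, and $\tilde H$ is continuously Fréchet differentiable on the open unit ball of $X_q$. For a Banach space $X$ this is continuous Fréchet differentiability near $x$. By the mean value inequality, smoothness implies strong F-differentiability.

Every $C^2$ mapping, meaning a continuous mapping with jointly continuous first and second Gâteaux differentials, is smooth. Indeed, continuity provides a seminorm $q$ with $\|DH(x)\|_q\le1$ and $\|D^2H(x+z)(h,k)\|\le q(h)q(k)$ for $q(z)<1$. Thus $H$ and $DH$ are Lipschitz with respect to $q$, and they extend to the unit ball of $X_q$ together with Taylor's estimate.

The conclusions of the theorems of Lyusternik [4] and Graves [5] take the following form.

- $H$ is *regular at $x$* if for every seminorm $p$ there are $\kappa,\delta>0$ and a neighbourhood $V$ of $x$ such that, whenever $z\in V$ and $\|H(z)-y\|<\delta$, there is $z'\in X$ with
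$$H(z')=y,\qquad p(z'-z)\le\kappa\|H(z)-y\|.$$
- $H$ has the *Lyusternik property at $x$* if for every $h\in\ker A$ there are vectors $h(t)$, defined for all small $t>0$, such that $h(t)\to h$ in $X$ as $t\downarrow0$ and $H(x+th(t))=H(x)$.

**Proposition 4**

Let $H$ be strongly F-differentiable at $x$, with surjective derivative $A$. If $H$ is regular at $x$, it has the Lyusternik property there. If it has the Lyusternik property at $x$, it obeys the multiplier rule there.

*Proof.* Let $h\in\ker A$, so that $\|H(x+th)-H(x)\|=o(t)$. Let $(q_k)$ be an increasing fundamental sequence of seminorms. Regularity gives numbers $t_k\downarrow0$ and, for $0<t<t_k$, vectors $h_k(t)$ with $H(x+th_k(t))=H(x)$ and $q_k(h_k(t)-h)\le1/k$. Put $h(t)=h_k(t)$ for $t_{k+1}\le t<t_k$. This proves the first assertion.

Now let $x$ be optimal for admissible data, and consider
$$W=\{(DF(x,h)-c,\ G(x)+DG(x,h)-s,\ Ah);\ h\in K,\ c\in\operatorname{int}C,\ s\in\operatorname{int}S\}.$$
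This set is convex by (ii) and (iii). It is open, because $K$ is open, $A$ is an open mapping and the differentials are continuous.

Suppose that $0\in W$. Then some $h\in K\cap\ker A$ has $DF(x,h)\in\operatorname{int}C$ and $G(x)+DG(x,h)\in\operatorname{int}S$. For all small $t$, the point $z_t=x+th(t)$ satisfies $H(z_t)=e$, $F(z_t)-F(x)\in\operatorname{int}C$ and
$$G(z_t)=(1-t)G(x)+t\Big[G(x)+\frac{G(z_t)-G(x)}t\Big]\in S.$$
By (i), $z_t\in Q$ for a sequence $t\downarrow0$. This contradicts optimality.

Hence some continuous linear functional $(\lambda,\mu,\nu)$ is negative on $W$. Multiplying $c$ and $s$ by large scalars shows that $\lambda\in C^+$ and $\mu\in S^+$. Scaling $h,c,s$ to zero gives $\mu(G(x))\le0$, so $\mu(G(x))=0$. Scaling only $c$ and $s$ to zero gives (1). ∎

**2.3** We come to the two solvability results. In the first, an iteration with the fixed operator $A$ controls only one seminorm. We therefore restart it infinitely often, each time using the derivative at the point of the completion towards which the previous iteration was heading.

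**Proposition 5**

If $H$ is smooth at $x$ and $A=DH(x)$ is stably surjective, then $H$ is regular at $x$.

*Proof.* Assume $x=0$, and let $q,j,\tilde H$ be as in the definition of smoothness. For $w$ in the open unit ball of $X_q$ put $T_w=D\tilde H(w)\circ j$. This operator depends continuously on $w$ in the norm $\|\cdot\|_q$.

It suffices to treat seminorms $p\ge q$. Fix one, and put $c=\gamma_p(A)$. Choose $r\in(0,1)$ so that, for all $w$ in $D_0=\{w\in X_q;\ \|w\|<r\}$,
$$T_w\text{ maps }X\text{ onto }Y,\qquad\|T_w-A\|_q\le c/4.$$

*Step 1: a single run.* Suppose we are given:

- a seminorm $p'\ge q$ and a point $w\in D_0$, with $\gamma=\gamma_{p'}(T_w)$;
- an open ball $D\subset D_0$ about $w$ such that $\|T_v-T_w\|_q\le\gamma/4$ for $v\in D$;
- points $z\in X$ and $y\in Y$, with $d=\|H(z)-y\|$, such that the closed ball of radius $4d/\gamma$ about $jz$ lies in $D$.

Put $z^0=z$ and $z^{n+1}=z^n+h^n$, where by Proposition 1 we choose $h^n\in X$ with
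$$T_wh^n=y-H(z^n),\qquad p'(h^n)\le2\|H(z^n)-y\|/\gamma.$$
As long as the points $jz^n$ remain in $D$, the mean value inequality gives
$$\|H(z^{n+1})-y\|\le\tfrac\gamma4\,q(h^n)\le\tfrac12\|H(z^n)-y\|.$$
By induction they do remain in $D$, and
$$\|H(z^n)-y\|\le2^{-n}d,\qquad\sum_np'(h^n)\le4d/\gamma. \tag{6}$$
In particular $jz^n$ converges to a point of $D$. We call $(z^n)$ a *run* starting at $z$.

*Step 2: restarting.* Let $q(z)<r/2$ and $0<d=\|H(z)-y\|<rc/10$. Take a fundamental sequence of seminorms $p=p_0\le p_1\le\cdots$. Run number $0$ starts at $z_0=z$ and uses $p'=p_0$, $w=0$ and $D=D_0$.

Suppose that run number $s$, starting at $z_s$, has been constructed. Let $w\in D_0$ be its limit in $X_q$. Since $T_w$ maps $X$ onto $Y$, the number $\gamma=\gamma_{p_{s+1}}(T_w)$ is positive. By continuity there is a ball $D$ about $w$ as required in Step 1.

Choose for $z_{s+1}$ a term of run number $s$ so late that the last hypothesis of Step 1 holds for it and
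$$\|H(z_{s+1})-y\|\le2^{-s-1}d\,\min\{1,\gamma/(4c)\}.$$
Start run number $s+1$ at $z_{s+1}$, using $p'=p_{s+1}$ and this $w$ and $D$.

By (6),
$$p_0(z_1-z_0)\le4d/c,\qquad p_s(z_{s+1}-z_s)\le2^{-s}d/c\quad(s\ge1).$$
Thus $z_s$ converges in $X$ to a point $z'$ with $p(z'-z)\le5d/c$. Since $q(z')<r$, the mapping $H$ is continuous at $z'$, and so $H(z')=y$. ∎

**Proposition 6**

If $H$ is strongly F-differentiable at $x$ and $A=DH(x)$ is uniformly surjective, then $H$ is regular at $x$.

*Proof.* Assume $x=0$. Take $q$ from the definition of strong differentiability, and the corresponding $a$ from (2). For every sufficiently large seminorm $p$, the mapping $H-A$ is Lipschitz on $U_p$ with constant $1/(2a)$ with respect to $q$.

Let $p=p_0\le p_1\le\cdots$ be a fundamental sequence, and let $b_0\le b_1\le\cdots$ be corresponding constants in (2). Let $k(n)$ be the largest $k\le n$ with $b_k\le(3/2)^nb_0$. Then $k(n)\to\infty$.

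Suppose that $p(z)<1/2$ and $d=\|H(z)-y\|<1/(8b_0)$. Put $z^0=z$ and $z^{n+1}=z^n+h^n$, where $h^n$ is a preimage of $y-H(z^n)$ under $A$ that satisfies (2) for $q$ and $p_{k(n)}$. By induction the points $z^n$ stay in $U_p$, and
$$\|H(z^n)-y\|\le2^{-n}d,\qquad p_{k(n)}(h^n)\le(3/4)^nb_0d.$$
Hence $z^n$ converges in $X$ to a solution $z'$ with $p(z'-z)\le4b_0d$. ∎

**2.4** The following known facts will be used for Theorems 4 and 5.

**(F1)** A Banach space has an infinite-dimensional separable quotient if and only if some operator from a Banach space into it has proper dense range [7]. Such a range is a Banach space under a finer norm.

**(F2)** The space $\ell_\infty$ is injective and has $\ell_2$ as a quotient. The product of two weakly compact operators on it is compact (the Dunford–Pettis property). An operator defined on $\ell_\infty$ that is not weakly compact is an isomorphism on some subspace isomorphic to $\ell_\infty$ [8].

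**(F3)** Let $E$ be the Lipschitz-free Banach space over $\ell_\infty$. There are a nonlinear isometry $\delta:\ell_\infty\to E$ with $\delta(0)=0$ and an operator $\beta:E\to\ell_\infty$ with $\beta\circ\delta=I$. Each operator $L$ on $\ell_\infty$ induces an operator $\hat L$ on $E$ with $\beta\hat L=L\beta$. The operator $\beta$ has no continuous linear right inverse [9, §§2, 4].

## 3. THE MAIN RESULTS

We begin with the criterion for smooth constraints.

**Theorem 1**

Let $X$ be a Fréchet space, $Y$ a Banach space, $A:X\to Y$ a surjective operator and $x\in X$. The following are equivalent:

(a) $A$ is stably surjective;

(b) every $H$ that is smooth at $x$ with $DH(x)=A$ is regular at $x$;

(c) every such $H$ has the Lyusternik property at $x$;

(d) every such $H$ obeys the multiplier rule at $x$.

If (a) fails, then (b), (c) and (d) fail for a $C^\infty$ mapping. If $Y$ is a Hilbert space, these conditions are also equivalent to:

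(e) no continuous polynomial $H$ of degree at most two with $DH(x)=A$ violates Lagrange's rule at $x$.

Next we adopt the differentiability assumption of [1].

**Theorem 2**

Let $A:X\to Y$ be a surjective operator. If $A$ is uniformly surjective, then every $H$ that is strongly F-differentiable at $x$ with $DH(x)=A$ is regular and obeys the multiplier rule at $x$. If $X$ is countably Hilbert and $A$ is not uniformly surjective, then some quadratic $H$ with $DH(x)=A$ violates Lagrange's rule at $x$.

The next two theorems concern the spaces of variables, and the ranges, for which surjectivity alone suffices.

**Theorem 3**

(a) Let $X$ be a quasinormable Fréchet space. If a mapping $H$ from $X$ to a Banach space is strongly F-differentiable at $x$ and $DH(x)$ has closed range, then $H$ obeys the multiplier rule at $x$.

(b) Let $X$ be countably Hilbert and not quasinormable. Then there is a continuous quadratic polynomial $H:X\to\ell_2$, with $DH(0)$ onto, that violates Lagrange's rule at $0$.

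Part (b) applies to $X=C^\infty(\mathbb R)\cap L^2(\mathbb R)$, with $q_k(u)^2=\|u\|_{L^2(\mathbb R)}^2+\|u\|^2_{H^k(-k,k)}$. Indeed, an $L^2$-orthonormal sequence of test functions supported in $(k,k+1)$ lies in $U_{q_k}$. The restrictions to $(k,k+1)$ of the functions in $\rho U_{q_{k+1}}$ form a relatively compact subset of $L^2$. Hence (3) fails when $q$ is the $L^2$ norm.

**Theorem 4**

For a Banach space $Y$ the following are equivalent:

(a) for every Fréchet space $X$, every $H:X\to Y$ that is smooth at $0$ with $DH(0)$ onto obeys the multiplier rule at $0$;

(b) no $C^\infty$ mapping from a Fréchet space to $Y$, with surjective derivative at $0$, violates Lagrange's rule there;

(c) $Y$ has no infinite-dimensional separable quotient.

In particular, a separable $Y$ has these properties if and only if it is finite-dimensional.

In Banach spaces, continuous differentiability may be weakened to strong differentiability at no cost [1]. In Fréchet spaces this is no longer so.

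**Theorem 5**

There are a Fréchet space $X$, a Banach space $Y$ (both non-separable) and a surjective operator $A:X\to Y$ such that:

(a) every $H$ that is smooth at $0$ with $DH(0)=A$ is regular and obeys the multiplier rule at $0$;

(b) some $H$ that is strongly F-differentiable at $0$ with $DH(0)=A$ violates Lagrange's rule at $0$.

By Theorem 2 and Proposition 2, this $A$ does not lift the ball. It is therefore not surjective on any Banach space continuously embedded in $X$. So Theorem 1 cannot be obtained by restricting the problem to such a subspace.

## 4. PROOFS OF THE MAIN RESULTS

We take $x=0$ throughout. Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

### Proof of Theorem 1

Propositions 5 and 4 give (a) ⇒ (b) ⇒ (c) ⇒ (d). The implication (d) ⇒ (e) follows from the last paragraph of Section 1.

Suppose that (a) fails. Then $A$ is not injective, since an isomorphism lifts the ball. Choose $v\in\ker A$ and $\tau\in X^*$ with $\tau(v)=1$. There is a seminorm $q$, with $\|A\|_q$ and $\|\tau\|_q$ finite, and there are operators $P_i$ with $\|P_i\|_q\to0$ such that no $A-P_i$ is onto. After passing to a subsequence we have
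$$\|P_i\|_q\le4^{-i^2},\qquad\|P_i\|_q<\gamma_q(A)\qquad(i\ge1).$$

*Failure of (d).* Choose $y_i\notin(A-P_i)(X)$ with $\|y_i\|\le4^{-i^2}$. Let $\psi$ be a $C^\infty$ function supported in $(3/4,3/2)$ and equal to $1$ on $[0.9,1.1]$. Put
$$H(z)=Az-\sum_i\psi(2^i\tau(z))\,(P_iz+y_i).$$
The series converges with all its derivatives uniformly on bounded subsets of $X_q$, and each term vanishes near $0$. So $H$ is $C^\infty$, $H(0)=0$ and $DH(0)=A$.

On the slab $Q_i=\{0.9\le2^i\tau\le1.1\}$ we have $H(z)=(A-P_i)z-y_i\ne0$. Take
$$Q=\ker\tau\cup\bigcup_iQ_i,\qquad K=\{\tau>0\},\qquad F=\tau,\qquad G\equiv1,\qquad C=S=[0,\infty).$$
For $h\in K$, the values $t=2^{-i}/\tau(h)$ and the neighbourhood $U=\{|\tau|<\tau(h)/10\}$ show that $h\in N'(0,Q)$. So the data are admissible. All feasible points lie in $\ker\tau$, so $0$ is optimal.

Suppose that (1) holds. Then $\mu=0$. Taking $h=v$ gives $\lambda=0$. Finally $A(K)=Y$, so $\nu=0$. Thus (d) fails for this $H$, and by Proposition 4 so do (b) and (c).

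*Failure of (e).* Let $Y$ be a Hilbert space. By Proposition 1, for each $i$ there are a seminorm $p_i\ge q$ and a sequence of unit vectors $u$ along which
$$\|\langle(A-P_i)\,\cdot\,,u\rangle\|_{p_i}\to0.$$
Any weak cluster point of this sequence is orthogonal to the range of $A-P_i$. That range is dense, because $\gamma_q(A-P_i)>0$. Hence the sequence is weakly null. After projecting and normalizing, we may take it orthogonal to any prescribed finite set.

For $n=2^l+r$ with $0\le r<2^l$ put $s_n=(r+1)2^{-l}$. For each $t\in(0,1]$ there are infinitely many $n$ with
$$0\le s_n-t\le2/n. \tag{7}$$
Let $i(n)$ be the least $i\ge1$ with $2^{-i}\le s_n$. Choose inductively an orthonormal sequence $(u_n)$ such that
$$\|\langle(A-P_{i(n)})\,\cdot\,,u_n\rangle\|_{p_{i(n)}}\le2^{-n}.$$
Define
$$Pz=\sum_ns_n^{-1}\langle P_{i(n)}z,u_n\rangle u_n,\qquad y_0=\sum_n\frac{u_n}{n},\qquad H(z)=Az-\tau(z)Pz-\tau(z)^2y_0.$$
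Grouping the terms by the value of $i(n)$ and using Bessel's inequality, we find
$$\|Pz\|\le\sum_i2^i\|P_iz\|\le q(z).$$
Thus $H$ is a continuous quadratic polynomial with $H(0)=0$ and $DH(0)=A$.

Suppose that $H(z)=0$ and $t=\tau(z)\in(0,1]$. Since $\langle P_{i(n)}z,u_n\rangle=s_n\langle Pz,u_n\rangle$, the inner product with $u_n$ gives
$$\frac{t^2}n=\langle(A-P_{i(n)})z,u_n\rangle+(s_n-t)\langle Pz,u_n\rangle.$$
Let $n\to\infty$ through the indices in (7). For these indices $s_n\ge t$, so $i(n)$ is bounded and the first term on the right is $O(2^{-n})$. The second term is $o(1/n)$, because $\langle Pz,u_n\rangle\to0$. This is a contradiction.

Hence $\tau$ has a local maximum at $0$ on $\{H=0\}$. Since $\tau(v)=1$ and $Av=0$, Lagrange's rule is violated. ∎

### Proof of Theorem 2

The first assertion follows from Propositions 6 and 4. For the second, Proposition 3 shows that $Y$ is isomorphic to a Hilbert space and that $A$ is not stably surjective. So condition (e) of Theorem 1 fails. ∎

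### Proof of Theorem 3

Part (a) is trivial if $DH(x)$ is not onto. Otherwise it follows from Proposition 2 and Theorem 2.

For (b), by Theorem 1 it suffices to construct an operator from $X$ onto an infinite-dimensional separable Hilbert space that is not stably surjective.

Since (3) fails, and enlarging $q$ or $p$ preserves its failure, we can choose inductively a fundamental sequence of Hilbert seminorms $q_1\le q_2\le\cdots$ and numbers $\varepsilon_i\in(0,1]$ such that
$$U_{q_i}\not\subset nU_{q_{i+1}}+\varepsilon_iU_{q_1}\qquad\text{for all }i,n.$$
Write $\|\cdot\|_k$ for $\|\cdot\|_{q_k}$ and $X_k$ for $X_{q_k}$. Separating a point of the left-hand side from the right-hand side, and rescaling, we get functionals $f_{i,n}$ with
$$\|f_{i,n}\|_1\le1,\qquad\|f_{i,n}\|_i\ge\varepsilon_i,\qquad\|f_{i,n}\|_{i+1}\le1/n. \tag{8}$$
For fixed $i$ this sequence is weakly null in the Hilbert space $X_1^*$. Passing to an almost orthogonal subsequence for each $i$, we keep (8) and also obtain
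$$\Big(\sum_nf_{i,n}(z)^2\Big)^{1/2}\le2q_1(z). \tag{9}$$

Put $\theta_1=1$, $\theta_{i+1}=\theta_i\varepsilon_i/4$ and $g_n=\sum_i\theta_if_{i,n}$. In the norm $\|\cdot\|_k$, the terms with $i<k$ tend to zero as $n\to\infty$. The terms with $i>k$ have total norm at most $\theta_k\varepsilon_k/3$. Therefore
$$\liminf_n\|g_n\|_k>0\qquad\text{for every }k. \tag{10}$$
The sequence $(g_n)$ is bounded in $X_1^*$ and tends to zero pointwise on $X$, so it is weakly null in every $X_k^*$. Choose $n_1<n_2<\cdots$ such that
$$|\langle g_{n_r},g_{n_s}\rangle_{X_k^*}|\le4^{-s}\qquad\text{whenever }r<s\text{ and }k\le s. \tag{11}$$

By (9), $Az=(g_{n_s}(z))_s$ defines an operator from $X$ to $\ell_2$. Let $Y$ be the closure of its range. For $u\in\ell_2$,
$$\|\langle A\,\cdot\,,u\rangle\|_k^2=\langle\Gamma_ku,u\rangle,$$
where $\Gamma_k$ is the Gram matrix of $(g_{n_s})$ in $X_k^*$. By (10), the diagonal of $\Gamma_k$ is eventually bounded away from zero. By (11), its off-diagonal part is a Hilbert–Schmidt operator. Hence $\Gamma_k$ is a positive semidefinite Fredholm operator, and its kernel is $Y^\perp$.

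It follows that $Y$ has finite codimension in $\ell_2$, and that $A:X\to Y$ satisfies $\gamma_{q_k}(A)>0$ for all $k$. By Proposition 1, $A$ maps $X$ onto $Y$.

Let $\Pi$ be the orthogonal projection of $\ell_2$ onto $Y$, and put
$$A_mz=\Pi\Big(\sum_{i\le m}\theta_if_{i,n_s}(z)\Big)_s.$$
By (9), $\|A-A_m\|_1\le2\sum_{i>m}\theta_i\to0$. The unit vectors $e_s$ of $\ell_2$ satisfy $\|\Pi e_s-e_s\|\to0$. By (8) and (9), therefore,
$$\|\langle A_m\,\cdot\,,\Pi e_s\rangle\|_{m+1}\to0\qquad(s\to\infty).$$
So no $A_m$ is onto, and $A$ is not stably surjective. ∎

### Proof of Theorem 4

The implication (a) ⇒ (b) is clear.

Assume (c). Let $A:X\to Y$ be onto, let $\|A\|_q<\infty$ and let $\|P\|_q<\gamma_q(A)$. Then $A+P$ has dense range. By (F1), its extension to $X_p$ is onto for every $p\ge q$, so $\gamma_p(A+P)>0$. By Proposition 1, $A$ is stably surjective, and (a) follows from Theorem 1.

Now suppose that (c) fails. By (F1) there is a proper dense subspace $Z\subset Y$ that is complete under a finer norm $\|\cdot\|_Z$. Let $X$ consist of all $z=(t,z_1,z_2,\dots)$ with $t\in\mathbb R$, $z_i\in Z$ and $\sum\|z_i\|<\infty$. It is a Fréchet space under the norms
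$$q_k(z)=|t|+\sum_i\|z_i\|+\sum_{i\le k}\|z_i\|_Z\qquad(k\ge0).$$
Put $Az=\sum2^{-i^2}z_i$. Using only the coordinate $z_{k+1}$ and the density of $Z$, we see that $\gamma_{q_k}(A)\ge2^{-(k+1)^2}$. So $A$ is onto.

Choose $y_0\in Y\setminus Z$ and put
$$H(z)=\sum_i2^{-i^2}\big(1-\chi(2^it)\big)z_i-t^2y_0.$$
As in the proof of Theorem 1, $H$ is $C^\infty$, $H(0)=0$ and $DH(0)=A$. For $t>0$ the sum is finite and belongs to $Z$, so $H(z)\ne0$.

Thus the functional $t$ is maximal at $0$ on $\{H=0\}$. It does not vanish on $\ker A$, so (b) fails. ∎

### Proof of Theorem 5

Let $E,\delta,\beta$ be as in (F3). We first observe that
$$\beta R\text{ is weakly compact for every operator }R:\ell_\infty\to E. \tag{12}$$
Otherwise (F2) would give operators $J,L$ on $\ell_\infty$ with $L\beta RJ=I$. Then $\hat LRJ$ would be a linear right inverse of $\beta$, contrary to (F3).

By (F1) and (F2) there is a proper dense subspace $Z\subset\ell_\infty$ that is complete under a finer norm. Let $Y=\ell_1(E)$. For $k\ge0$, let $X_k$ be the Banach space of all
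$$z=(t,y,w)\in\mathbb R\times\ell_1(E)\times\ell_1(\ell_\infty)\quad\text{with}\quad w_i-4^i\beta y_i\in Z\ \text{ for } i\le k,$$
normed by
$$q_k(z)=|t|+\|y\|+\|w\|+\sum_{i\le k}\|w_i-4^i\beta y_i\|_Z.$$
Then $X=\bigcap_kX_k$ is a Fréchet space. It is dense in each $X_k$: truncate $y$ and $w$, and then use the density of $Z$ to adjust the finitely many remaining $w_i$ with $i>k$. Thus $X_k=X_{q_k}$. Put $Az=y$.

(a) We show that $A$ is stably surjective. Define $\sigma_k:Y\to X_k$ by $\sigma_ky=(0,y,w)$, where $w_i=4^i\beta y_i$ for $i\le k$ and $w_i=0$ otherwise.

Fix $m$ and let $\|P\|_{q_m}<1/\|\sigma_m\|$. Then $M=(A+P)\sigma_m=I+P\sigma_m$ is invertible. So $A+P$ maps $X_m$ onto $Y$, and $(A+P)(X)$ is dense in $Y$.

Let $k>m$. As operators into $X_m$, we have $\sigma_k=\sigma_m+JB$. Here
$$B:Y\to(\ell_\infty)^{k-m},\qquad By=(4^i\beta y_i)_{m<i\le k},$$
and $J$ inserts its argument in the coordinates $w_{m+1},\dots,w_k$. With $R=M^{-1}PJ$ we get
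$$(A+P)\sigma_k=M(I+RB).$$
By (12), every entry of the operator matrix $BR$ is weakly compact. Since $(\ell_\infty)^{k-m}$ is isomorphic to $\ell_\infty$, (F2) shows that $(BR)^2$ is compact. So $(RB)^3$ is compact, and $I+RB$ is a Fredholm operator.

Consequently $(A+P)(X_k)$ contains a closed subspace of finite codimension, and is therefore closed. Being dense, it equals $Y$. Thus $\gamma_{q_k}(A+P)>0$ for all $k>m$, and $A+P$ maps $X$ onto $Y$ by Proposition 1. This includes the case $P=0$. Part (a) now follows from Theorem 1.

(b) Choose $c\in\ell_\infty\setminus Z$ and define $H:X\to Y$ coordinatewise by
$$H(z)_i=y_i-4^{-i}\chi(2^it)\,\delta(w_i+tc).$$
On $U_{q_0}$ the subtracted term is Lipschitz with respect to $q_0$, with constant $O(2^{-i})$. It vanishes when $t\le2^{-i}$. Hence on $\{q_0<2^{-l}\}$ the mapping $H-A$ has Lipschitz constant $O(2^{-l})$. So $H$ is strongly F-differentiable at $0$, with $H(0)=0$ and $DH(0)=A$.

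Suppose that $H(z)=0$ and $t>0$. For large $i$ we have $4^iy_i=\delta(w_i+tc)$. Applying $\beta$ gives
$$tc=4^i\beta y_i-w_i\in Z,$$
which is false. So the functional $t$ is maximal at $0$ on $\{H=0\}$, although it does not vanish on $\ker A$. ∎

## 5. CONCLUDING REMARKS

Multiplier rules in locally convex spaces generally take the equality constraints to be finite in number [3], or pass to Banach spaces when operator constraints appear, as in [1] and, much more recently, [10].

Two kinds of solvability theorem apply to non-normable $X$. The implicit function theorems of Hiltunen [11] and Glöckner [12] require an invertible partial derivative along a Banach factor. The theorems of Ekeland [13] and of Ivanov and Zlateva [14] use preimages controlled in all seminorms at once. The latter results allow non-normable ranges and weaker differentiability, and are not contained in ours. For a Banach range, however, an invertible partial derivative, or preimages of the unit ball controlled in all seminorms, force the derivative to lift the ball.

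Theorem 3(a) also rests on lifting the ball, and we regard it as an easy consequence of known facts. To our knowledge the new results are the necessity statements, Theorems 4 and 5, and sufficiency when the ball cannot be lifted.

Theorem 5 shows that stable surjectivity is strictly weaker than uniform surjectivity. Uniform surjectivity is in turn strictly weaker than lifting the ball, even in countably Hilbert spaces. To see this, let $A_0:X_0\to\ell_2$ be the operator from the proof of Theorem 3(b), and let $(p_k)$ be the seminorms of $X_0$. Let $X$ consist of the sequences $(z_i,w_i)\in X_0\times\ell_2$ for which
$$q_k^2=\sum_i\big(\|A_0z_i\|^2+i^2\|w_i\|^2\big)+\sum_{i\le k}p_k(z_i)^2$$
is finite, and put $A(z,w)=(A_0z_i+w_i)_i\in\ell_2(\ell_2)$. Solving through $w_i$ for $i\le m$ and through $z_i$ for $i>m$ gives (2) for $q_m$ with $a=m$. On a bounded set, however, $\|w_i\|\le1/2$ for all large $i$. So if $A$ lifted the ball, $A_0$ would satisfy (4), and it would lift the ball as well.

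Several ideas are borrowed. The single run in Proposition 5 is the iteration of Lyusternik and Graves, and the passage from one seminorm to the next is a nonlinear form of the Mittag-Leffler procedure. The operators in Theorems 3 and 4 are modelled on the Köthe–Grothendieck example of a Montel space with quotient $\ell_1$ [15, §31.5]. Bonet and Conejero [16] related the stability of almost open linear operators to the lifting of bounded sets and to quasinormability. They measure perturbations uniformly on bounded sets, whereas we measure them on a neighbourhood of zero.

Two limitations remain. For strongly F-differentiable constraints we have an exact criterion only when $X$ is countably Hilbert; Theorem 5 shows that stable surjectivity is not the general answer. Also, for a given operator whose range is not a Hilbert space, our proof that (d) implies (a) in Theorem 1 uses the cone $N'(x,Q)$. We do not claim that implication for the smaller cone $N(x,Q)$.
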